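# The Limits of the Reward Horizon under Generalization: An Analysis of Ties and Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Laud and DeJong showed that when shaped rewards reveal the optimal action within $H$ steps, learning time is governed by the critical region $CR$, the set of states that optimal behavior visits. This region can itself be exponentially large. We ask whether $|CR|$ can be replaced by $\ln|\Pi|$ when the learner is given a finite class $\Pi$ containing a policy that is optimal throughout the region. We assume episodes of length $L$, $A$ actions, bounded rewards, a random initial state, no simulator, and a margin $\Delta$ by which lookahead separates optimal actions from the rest.

The replacement is possible when $H=1$ and each critical state has a unique optimal action. It fails when either condition is dropped. If optimal actions may tie, then $2^{\Omega(L)}$ episodes can be necessary even with $H=1$, $\Delta=1/2$ and $\ln|\Pi|=O(L)$. For $H=1$ with ties and $|\Pi|\le A^L$, the worst-case exponent is $Lad/(a+d)$, where $a=\ln A$ and $d=2\ln(1/\Delta)$, up to a relative error that vanishes as $\Delta\to0$ uniformly in $A$. Without ties, for every $H\ge2$ and $\kappa>0$ there is a constant margin at which $|CR|^{1-\kappa}$ episodes can be necessary, although $|\Pi|\le|CR|$.

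## 1. Introduction

Shaping supplies a reinforcement learner with extra rewards, so that it need not wait until the end of a task to find out whether it acted well. Laud and DeJong (2003) measure this benefit by the *reward horizon*, the depth of lookahead at which rewards single out the optimal action. Their theory asks for this property only on the *critical region*, and what happens after a mistake is left unconstrained. Their algorithm fills in a table for the critical region one state at a time, and its running time does not depend on the rest of the MDP.

In a stochastic domain, however, a learner may never see the same critical state twice. The natural improvement is to replace the table by a class of policies. One would hope that a class able to represent good behavior on the critical region could be learned at a cost logarithmic in its size. We determine how far this improvement can go.

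Without shaping it cannot go far. Kearns, Mansour, and Ng (1999) learn a class $\Pi$ in about $A^L\ln|\Pi|$ episodes. Krishnamurthy, Agarwal, and Langford (2016), Du, Kakade, Wang, and Yang (2020), and Jia et al. (2023) give lower bounds for learning with a policy class, but they do not require rewards to guide the learner along the way. Krishnamurthy, Li, and Sekhari (2025) prove further lower bounds under stronger access to the environment. They also show that errors can compound exponentially when the class contains an optimal policy, but that result concerns particular algorithms in a model with resets.

With informative rewards, the known guarantees for generalization assume more than Laud and DeJong do. Malik, Pacchiano, Srinivasan, and Li (2021) assume that a mistake leads to a visible failure within a short window. Laidlaw, Russell, and Dragan (2023) introduce an effective horizon for deterministic domains. Laidlaw, Zhu, Russell, and Dragan (2024) extend it to stochastic domains, assuming a lookahead condition at every state and a regression oracle for the intermediate value functions. In other directions, Gupta et al. (2022) analyze shaping combined with exploration bonuses, and Li et al. (2026) study the bias caused by erroneous step rewards. The rewards in our examples never recommend a suboptimal action when read with the stated lookahead.

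We find two obstacles. The first, and our main result, is the presence of *ties* among optimal actions. We construct MDPs in which the immediate reward identifies the optimal actions at every critical state, with a constant margin, and in which the class contains a policy optimal at all these states. Every learner still needs exponentially many episodes. The cost of a first mistake is statistically cancelled by the rewards of the rarer episodes that erred earlier. We know of no earlier lower bound against all learners under these conditions, and we give an upper bound whose exponent matches for small margins.

The second obstacle is *lookahead*. Once the horizon is two, a policy class cannot lower the exponent of $|CR|$ below one, even without ties. When neither obstacle is present, a simple algorithm removes $|CR|$ altogether. Table 1 collects the results.

*Table 1. Episodes needed when $\Pi$ represents the critical region. Lower bounds are worst-case, at accuracy $\varepsilon=1/4$.*

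| Horizon | Ties | Episodes | Result |
|---|---|---|---|
| $H=1$ | no | $O(LA\ln\lvert\Pi\rvert/(\Delta^2\varepsilon))$ | Theorem 4.1 |
| $H=1$ | yes | at least $2^{L/5}/100-1$, for $\Delta\le1/2$ and $\lvert\Pi\rvert=A^L$ | Corollary 3.4 |
| $H=1$ | yes | exponent $Lad/(a+d)$ as $\Delta\to0$, for $\lvert\Pi\rvert\le A^L$ | Corollary 3.6 |
| $H\ge2$ | no | at least $\lvert CR\rvert^{1-\kappa}$, with $\Delta$ depending on $H,\kappa$ | Corollary 3.9 |

## 2. The Framework

We first restate the reward horizon with an explicit margin and with room for ties. We then describe what the learner is given.

### 2.1 The Reward Horizon

An MDP has finitely many states, arranged in layers, and $A\ge2$ actions. An episode begins at a random initial state, an extension that Laud and DeJong allow, and consists of $L$ decisions. Each decision yields a reward in $[0,1]$. The terminal state then yields a *payoff* in $[0,L]$, which plays the part of the native goal reward. The return is the undiscounted total, and $J^*$ is its largest expected value. An action is *optimal* at a state if it maximizes the expected remaining return under optimal continuation.

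**Definition 2.1** The *critical region* $CR$ is the set of nonterminal states that can be reached with positive probability using only optimal actions. The MDP is *tie-free* if every state of $CR$ has exactly one optimal action.

A *plan* at a state is a deterministic policy for the next $H$ decisions, or for all remaining decisions if there are fewer. Its value is the expected sum of the rewards of those decisions. The *lookahead value* of an action is the largest value of a plan that begins with it.

**Definition 2.2** An MDP has *reward horizon $H$ with margin $\Delta$* if, at every state of $CR$, all optimal actions have the same lookahead value and every other action has lookahead value at least $\Delta$ smaller.

Plan values omit the payoff. Including it in plans that reach the end would only increase the margin in our constructions.

Laud and DeJong express the margin through a *variance-mean ratio*. This is $\sqrt{\sigma_*^2+\sigma_c^2}/(\mu_*-\mu_c)$, computed from the means and variances of the returns of the best plan and a competitor. They require it to be bounded over all competitors, which rules out ties. The examples of Section 3.3 meet this requirement in full. Those of Section 3.1 meet it for every competitor that is not itself optimal.

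### 2.2 Learning with a Policy Class

**Definition 2.3** A finite class $\Pi$ of deterministic policies *represents the critical region* if some $\pi^*\in\Pi$ takes an optimal action at every state of $CR$.

The learner knows the state space, $\Pi$, $L$, $H$ and $\Delta$. It runs $n$ episodes, observing states, rewards and payoffs, and it may adapt at any moment. It cannot choose its initial state or return to a state at will. Its computation is unrestricted, and it may output any policy, including a randomized or history-dependent one outside $\Pi$. It *succeeds at accuracy $\varepsilon$* if, with probability at least $2/3$, its output has expected return at least $J^*-\varepsilon L$.

**Lemma 2.4** *(a) A policy that takes a non-optimal action during an episode with probability at most $p$ has expected return at least $J^*-2Lp$.*

*(b) Suppose that $J^*\ge3L/2$ and that the payoff is always $0$ or $L$. If a learner succeeds at accuracy $1/4$ in $n$ episodes and then runs its output once, it collects the payoff $L$ in one of these $n+1$ episodes with probability at least $1/6$.*

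Proof. For (a), modify the policy so that it switches to an optimal policy when it is first about to err. The modified policy is optimal. The two runs differ with probability at most $p$, and returns lie in $[0,2L]$.

For (b), a policy that collects the payoff with probability $\rho$ has expected return at most $L+\rho L$. A successful output therefore has $\rho\ge1/4$, and it is produced with probability at least $2/3$. □

Both lower bounds use the same states and transitions. A state is a pair $(x,w)$, where $x\in\{1,\dots,K\}$ is drawn uniformly at the start of the episode and $w$ is the sequence of actions taken so far. The class $\Pi$ consists of the $A^L$ fixed action sequences. An unknown sequence $\theta\in\Pi$ serves as $\pi^*$. Hiding information behind observations that seldom repeat is a standard device (see Krishnamurthy et al., 2025). The work lies in making the rewards satisfy Definition 2.2.

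## 3. The Limits of Generalization

We begin with ties at the shortest possible horizon, proving a lower bound and then an upper bound. We then turn to longer horizons without ties.

### 3.1 Hiding the First Mistake

Fix $0<\Delta\le1/2$ and an integer $1\le m\le L$. Call step $t$ a *miss* if its action differs from $\theta_t$. Each initial state $x$ has an unknown *fatal index* $F(x)\in\{1,\dots,m\}$. Rewards are Bernoulli, with these means in an episode starting from $x$:

- the $j$th miss has mean $1/2-\Delta$ if $j=F(x)$;
- the $j$th miss has mean $1$ if $F(x)<j\le m$;
- every other step has mean $1/2$.

The payoff is $L$ if the episode has fewer than $F(x)$ misses, and $0$ otherwise. Given $\theta$ and $F$, all of this is determined by the current state and action, so it defines an MDP.

**Lemma 3.1** *This MDP has reward horizon $1$ with margin $\Delta$. The class $\Pi$ represents its critical region, and $J^*=3L/2$.*

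Proof. Consider a state with fewer than $F(x)$ misses and $R\ge1$ decisions remaining. Every continuation that avoids the $F(x)$th miss has expected return $R/2+L$, and following $\theta$ is such a continuation. Every other continuation earns at most $R\le L$. Hence an action is non-optimal exactly when it would be the $F(x)$th miss, and $CR$ consists of the states under consideration. At these states optimal actions have mean reward $1/2$, and all others have mean reward $1/2-\Delta$. □

Maximizing the immediate reward remains optimal outside $CR$ too, since after the fatal miss it collects as many rewards of mean $1$ as possible. Moreover, the optimal policies are the same as for the payoff alone, so the shaping is safe.

The next lemma chooses the fatal index so that the rewards look like fair coins. Let $\lambda=1+1/(2\Delta)\ge2$ and $q=\lambda^{-m}$.

**Lemma 3.2** *Draw $F$ with*
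$$\Pr(F=j)=\frac{(1-1/\lambda)\,\lambda^{j-m}}{1-q},\qquad j=1,\dots,m.$$
*Given $F$, draw independent bits $\xi_1,\dots,\xi_m$, where $\xi_j$ has mean $1/2$ for $j<F$, mean $1/2-\Delta$ for $j=F$, and mean $1$ for $j>F$. Let $Q$ be the law of $\xi$, and let $U$ be uniform on $\{0,1\}^m$. Then*
$$\chi^2(Q\,\|\,U)\le4\,(2/\lambda^2)^m.$$

Proof. Mark each index independently with probability $1-1/\lambda=1/(1+2\Delta)$. Give each unmarked index the bit $1$, and each marked index an independent bit of mean $1/2-\Delta$. A bit is $0$ with probability $(1/2+\Delta)/(1+2\Delta)=1/2$, so the resulting string has law $U$.

With probability $q$ nothing is marked, and the string is all ones. Otherwise, let $F$ be the last marked index. Conditionally on some index being marked, $F$ has the stated law. The event $F=j$ does not involve the indices before $j$, so their bits remain independent and fair. The bit at $j$ has mean $1/2-\Delta$, and the later bits equal $1$.

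Therefore $U=q\,\delta_{\mathbf 1}+(1-q)Q$, where $\delta_{\mathbf 1}$ is the point mass on the all-ones string. Rearranging gives $Q-U=\frac{q}{1-q}(U-\delta_{\mathbf 1})$, so
$$\chi^2(Q\,\|\,U)=\Big(\frac q{1-q}\Big)^2(2^m-1)\le4q^22^m,$$
using $q\le1/2$. □

The fatal miss is thus the *last* marked index in an almost uniform string. It carries a real penalty, but the string as a whole barely shows it.

**Theorem 3.3** *Let $b=\Pr(\mathrm{Binomial}(L,1-1/A)<m)$, and set*
$$T_0=\min\{(\lambda^2/2)^m,\ 1/b\},\qquad K=\lceil T_0^2\rceil.$$
*A learner that succeeds at accuracy $1/4$ for every $\theta$ and $F$ uses $n>T_0/100-1$ episodes.*

Proof. Draw $\theta$ uniformly, and draw the indices $F(x)$ independently from the law in Lemma 3.2. Run the learner and then its output, for a total of $T=n+1$ episodes. Let $\mathcal E$ be the event that one of these episodes has fewer than $m$ misses. Collecting the payoff implies $\mathcal E$, so Lemma 2.4(b) gives $\Pr(\mathcal E)\ge1/6$. We modify the experiment three times.

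First, set every payoff to zero. All payoffs before the first episode with fewer than $m$ misses were zero already, so $\Pr(\mathcal E)$ is unchanged.

Second, draw a fresh fatal index in every episode. The two experiments can be coupled until an initial state repeats, so $\Pr(\mathcal E)$ changes by at most $T^2/(2K)$. An episode can now be generated by drawing a string $\xi\sim Q$ in advance. The $j$th miss receives reward $\xi_j$ for $j\le m$, and every other step receives a fresh fair coin. The fatal index affects the observations only through $\xi$.

Third, draw these $T$ independent strings from $U$ instead of $Q$. By Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and Lemma 3.2, $\Pr(\mathcal E)$ changes by at most
$$\sqrt{T\chi^2(Q\,\|\,U)/2}\le\sqrt{2T/T_0}.$$

In the final experiment each reward is a previously unused fair coin, whatever $\theta$ is. The learner's actions are therefore independent of $\theta$, and the number of misses in each episode is $\mathrm{Binomial}(L,1-1/A)$. So $\mathcal E$ has probability at most $Tb\le T/T_0$ in that experiment. Altogether,
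$$\frac16\le\frac{T^2}{2T_0^2}+\sqrt{\frac{2T}{T_0}}+\frac T{T_0}.$$
For $T\le T_0/100$ the right side is less than $0.16$, a contradiction. □

**Corollary 3.4** *For all $A\ge2$ and $0<\Delta\le1/2$, success at accuracy $1/4$ with reward horizon $1$, margin $\Delta$ and $\ln|\Pi|=L\ln A$ requires at least $2^{L/5}/100-1$ episodes in the worst case.*

Proof. Take $m=\lceil L/5\rceil$. Then $(\lambda^2/2)^m\ge2^{L/5}$. By Hoeffding's inequality, $b\le\exp(-2(0.3)^2L)\le2^{-L/5}$. □

The critical region of these MDPs is exponentially large, so there is no conflict with a bound polynomial in $|CR|$.

### 3.2 The Rate of Compounding

We now show that the construction captures the true rate at which errors grow. The learner fixes the first $m$ decisions one layer at a time, as in the forward chaining of Laud and DeJong and the forward training of Ross and Bagnell (2010). It handles the remaining decisions by importance sampling, as in Kearns et al. (1999).

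**Theorem 3.5** *Suppose that the MDP has reward horizon $1$ with margin $\Delta$, possibly with ties, and that $\Pi$ represents its critical region. For each $0\le m\le L$ and $0<\varepsilon\le1$, a learner succeeds at accuracy $\varepsilon$ in*
$$O\!\left(\frac{mA(1+1/\Delta)^{2m}+A^{L-m}}{\varepsilon^2}\,\ln(2L|\Pi|)\right)$$
*episodes.*

Proof. Every stage uses the following selection step. Follow a fixed policy up to some layer, take $h$ uniformly random actions, and observe a quantity $Y\in[0,1]$. For $\pi\in\Pi$, the variable
$$A^h\,Y\cdot\mathbf 1[\pi\text{ agrees with these }h\text{ actions}]$$
is unbiased for the mean of $Y$ when $\pi$ chooses those actions. It lies in $[0,A^h]$ and has second moment at most $A^h$. By Bernstein's inequality and a union bound, after $O(A^h\zeta^{-2}\ln(2L|\Pi|))$ episodes the empirically best policy is within $\zeta$ of the best in $\Pi$, except with probability $1/(6L)$. There are at most $L+1$ stages, so all of them succeed with probability at least $2/3$.

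For $t=1,\dots,m$, follow the previously selected $\pi_1,\dots,\pi_{t-1}$ for one step each. Select $\pi_t$ using $h=1$, the reward at step $t$ as $Y$, and
$$\zeta=(\varepsilon/4)(1+1/\Delta)^{-m}.$$
Let $p_t$ be the probability of a non-optimal action in the first $t$ steps, with $p_0=0$.

We compare the mean rewards of $\pi_t$ and $\pi^*$ at step $t$. An episode with no earlier mistake is in $CR$. There $\pi_t$ loses at least $\Delta$ if it errs, and it matches $\pi^*$ otherwise. On an episode with an earlier mistake it gains at most $1$. Since $\pi_t$ is within $\zeta$ of $\pi^*$,
$$\Delta\,(p_t-p_{t-1})\le p_{t-1}+\zeta. \tag{1}$$
Thus $p_t+\zeta\le(1+1/\Delta)(p_{t-1}+\zeta)$, and $p_m\le\varepsilon/4$.

By Lemma 2.4(a), continuing with $\pi^*$ after step $m$ loses at most $\varepsilon L/2$. Select the actual continuation using $h=L-m$, the return divided by $2L$ as $Y$, and tolerance $\varepsilon/4$. This loses at most another $\varepsilon L/2$. □

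If $\pi^*$ maximized the immediate reward at *every* state, the term $p_{t-1}$ on the right of (1) would vanish. Taking $m=L$ and $\zeta=\varepsilon\Delta/(4L)$ would then give a polynomial bound. The exponential cost is therefore due to representing good behavior on the critical region alone.

To compare the two bounds, fix $A$ and $\Delta$. Let $N(L)$ be the number of episodes needed for accuracy $1/4$ under the hypotheses of Theorem 3.5, in the worst case over state spaces and classes with $|\Pi|\le A^L$.

**Corollary 3.6** *Let $A\ge2$ and $0<\Delta\le1/2$. Put $a=\ln A$, $d=2\ln(1/\Delta)$ and $\beta=ad/(a+d)$. Then*
$$\beta\Big(1-\frac{\ln(6d)}d\Big)\le\liminf_{L\to\infty}\frac{\ln N(L)}L\le\limsup_{L\to\infty}\frac{\ln N(L)}L\le\beta\Big(1+\frac1d\Big).$$

Proof. Let $\mu=a/(a+d)$ and $m=\lceil\mu L\rceil$, so that $\beta=\mu d=(1-\mu)a$. Since $2\ln(1+1/\Delta)\le d+1$, Theorem 3.5 gives an exponent of at most $\mu(d+1)$.

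For the lower bound, note that $d\ge\ln4$. The first term of $T_0$ satisfies
$$\ln(\lambda^2/2)\ge d-\ln8\ge d-\ln(6d),$$
so its exponent is at least $\mu(d-\ln(6d))$. For the second term,
$$b\le\binom Lm A^{-(L-m)}\le(eL/m)^mA^{-(L-m)},$$
so the exponent of $1/b$ is at least $\mu d-\mu\ln(e/\mu)$. Finally, $e/\mu\le e(1+d/\ln2)\le6d$. Apply Theorem 3.3. □

For example, when $\Delta=1/A$ and $A$ is large, the worst case is $A^{(2/3+o(1))L}$ episodes. When $A$ is fixed and $\Delta\to0$, the base of the exponential tends to $A$, which is its value with no shaping at all.

### 3.3 Hiding the Lookahead

We now exclude ties and let $H\ge2$. Comparing two actions then requires comparing two maxima over continuations, and a policy class does not say where those maxima lie. We show that a bounded number of visits to a state may reveal nothing about the comparison.

The method is moment matching (see Wu and Yang, 2016). We need the comparison to come out the same way at every point of a distribution's support, not just on average. We obtain this by a sign-change argument like the one Minsky and Papert (1969) use for intersections of halfspaces.

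Consider vectors $z$ with coordinates in $(0,1)$, indexed by $\{0,1\}^H$. For $c\in\{0,1\}$, let $S_c$ be the set of vectors with a unique largest coordinate whose index begins with $c$.

**Lemma 3.7** *For all $H\ge2$ and $D\ge1$, there are finitely supported distributions $\nu_0$ on $S_0$ and $\nu_1$ on $S_1$ that give the same expectation to every polynomial of degree at most $D$.*

Proof. Let $\psi(z)$ list the nonconstant monomials of degree at most $D$. It suffices to show that the convex hulls of $\psi(S_0)$ and $\psi(S_1)$ intersect. If they do not, a hyperplane weakly separates them. This gives a nonconstant polynomial $f$ with $f\ge0$ on $S_0$ and $f\le0$ on $S_1$.

Choose distinct indices $v,v'$ beginning with $0$, which is possible because $H\ge2$. Choose an index $w$ beginning with $1$. Write $f=(z_v-z_w)^jf_0$, where $j\ge0$ and $f_0$ does not vanish identically on the hyperplane $z_v=z_w$. Then $f_0$ is nonzero on a dense subset of that hyperplane.

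Take a point of this subset in the open cube at which $z_v=z_w$ exceeds all other coordinates. Raising $z_v$ slightly enters $S_0$, and lowering it slightly enters $S_1$. At both perturbed points $f$ is nonzero and $f_0$ has the same sign. Hence $j$ is odd.

Now take a point of the subset in the open cube at which $z_{v'}$ exceeds all other coordinates. A neighborhood of this point lies in $S_0$. Since $j$ is odd, $f$ takes negative values in that neighborhood, a contradiction. □

**Theorem 3.8** *Fix integers $H\ge2$ and $u\ge1$. There is a $\Delta>0$, depending only on $H$ and $u$, with the following property. For all $L>H$ and $K\ge1$ there is a family of tie-free MDPs with two actions, $|CR|=KL$, reward horizon $H$ with margin $\Delta$, and variance-mean ratio at most $\sqrt{H/2}/\Delta$ against all competitors. One class of $2^L$ policies represents all of their critical regions. A learner that succeeds on the whole family at accuracy $1/4$ uses*
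$$n>\tfrac1{10}\min\{2^L,\ K^{u/(u+1)}\}-1$$
*episodes.*

Proof. Use the states and class of Section 2.2, and take $\nu_0,\nu_1$ from Lemma 3.7 with $D=2u$. Let $2\Delta$ be the smallest gap between the two largest coordinates of a point in either support.

The rewards come from a potential $\Phi$, in the manner of Ng, Harada, and Russell (1999). Call $|w|$ the depth of the state $(x,w)$.

- At depths less than $H$, set $\Phi=0$.
- For each $1\le t\le L-H$ and each state of depth $t-1$, its $2^H$ descendants $H$ steps below form a *block*. Draw the potentials of this block from $\nu_{\theta_t}$, independently of all other blocks.
- At depth $L$, set $\Phi(x,w)=\mathbf 1[w=\theta]$.

The transition from $s$ to $s'$ has a Bernoulli reward with mean $(1+\Phi(s')-\Phi(s))/2$. The payoff is $L\cdot\mathbf 1[w=\theta]$. The family consists of all MDPs obtainable in this way.

The potentials telescope, so the sequence $w$ has expected return $L/2+(L+1/2)\mathbf 1[w=\theta]$. The MDP is therefore tie-free, and $CR$ consists of the $K$ paths that follow $\theta$.

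A plan of $h$ steps from $s$ to $s'$ has value $(h+\Phi(s')-\Phi(s))/2$. At a critical state of depth $t-1$, the best plan thus begins with $\theta_t$. It beats every other plan by at least $\Delta$ if plans end in a block, and by $1/2\ge\Delta$ if they end at depth $L$. The rewards of a plan have total variance at most $H/4$. This proves the claims about the horizon and the ratio.

Now run the learner and then its output, for $T=n+1$ episodes, with the blocks drawn at random as above. Define a *reference process* in which every block is drawn from $\nu_0$, and all payoffs and depth-$L$ potentials are zero. This process does not depend on $\theta$.

Fix $\theta$. Consider a transcript that ends when the learner first completes the sequence $\theta$, just before it sees the last reward. Suppose that no initial state occurs in it more than $u$ times. We claim that the transcript has the same probability in both processes.

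Given the potentials, its probability is a product of factors for initial states, actions and rewards. The first two kinds of factor are the same in both processes. Every payoff and depth-$L$ potential involved is zero in both. Each reward factor is affine in the potentials. An episode visits at most one state of a given block, and that state's potential enters two rewards. The product therefore has degree at most $2u$ in each block. By independence and Lemma 3.7, we may replace $\nu_1$ by $\nu_0$ one block at a time without changing its expectation. This proves the claim.

It follows that the probability of collecting the payoff is at most the probability that some initial state occurs $u+1$ times, plus the probability of playing $\theta$ in the reference process. Averaging over a uniform $\theta$ and applying Lemma 2.4(b),
$$\frac16\le\binom T{u+1}K^{-u}+T\,2^{-L}.$$
If $T\le\frac1{10}\min\{2^L,K^{u/(u+1)}\}$, the right side is at most $1/200+1/10$, a contradiction. □

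**Corollary 3.9** *For every $H\ge2$ and $\kappa>0$ there is a $\Delta>0$ such that, for all large $L$, accuracy $1/4$ requires $|CR|^{1-\kappa}$ episodes on a family as in Theorem 3.8 with $|\Pi|=2^L\le|CR|$.*

Proof. Choose $u$ with $1/(u+1)<\kappa$, and take $K=2^L$, so that $|CR|=L2^L$. □

The exponent one is the right one for this family. For fixed $H$ and $\Delta$, Hoeffding's inequality shows that $O(\ln|CR|)$ trials of each plan identify the optimal action at a critical state, with error probability $1/(6|CR|)$. Each initial state thus needs $O(L\ln|CR|)$ visits. A learner that ignores $\Pi$ and keeps a table finishes in $O(|CR|\ln|CR|)$ episodes.

## 4. The Algorithm

It remains to treat tie-free MDPs with horizon one. We prove a more general statement, which also identifies what was missing in Section 3.3.

Suppose that each $\pi\in\Pi$ names a plan $\pi[s]$ at every state $s$, and acts by taking the first action of that plan. Say that $\Pi$ *represents the plans* if some $\pi^*\in\Pi$ names a best plan at every critical state. When $H=1$, this is just Definition 2.3.

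The algorithm compares two policies only at the first state where they disagree. If one of them is $\pi^*$, that state is critical, so the comparison can be trusted. We carry out all comparisons at once by multiplicative weights in self-play (Freund and Schapire, 1999), with importance-weighted estimates as in contextual dueling bandits (Dudík et al., 2015).

```
DISAGREEMENT_LEARN (class Π, horizon H, margin Δ, episodes n)
  Set W = L·A^H and η = Δ/(8HW). Let P_1 be uniform on Π.
  For i = 1, ..., n:
    Draw π_i from P_i, and draw t uniformly from {1, ..., L}.
    Follow π_i for t−1 steps, reaching state s.
    Take h = min(H, L−t+1) uniformly random actions.
    Let Y be the sum of their rewards. Finish the episode arbitrarily.
    For each π in Π:
      I(π) = 1 if π first disagrees with π_i at s, and 0 otherwise.
      C(π) = 1 if the h actions follow the plan π[s], and 0 otherwise.
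    For each π in Π:
      Z_i(π) = L·A^h·(Y/H)·I(π)·(C(π) − C(π_i)).
    Set P_{i+1}(π) proportional to P_i(π)·exp(η·Z_i(π)).
  Return π_i for a uniformly random i.
```

*Figure 1. The DISAGREEMENT_LEARN algorithm.*

**Theorem 4.1** *Suppose that the MDP is tie-free with reward horizon $H$ and margin $\Delta$, and that $\Pi$ represents the plans, with $|\Pi|\ge2$. Then DISAGREEMENT_LEARN succeeds at accuracy $\varepsilon$ whenever*
$$n\ge\frac{96\,H^2LA^H\ln|\Pi|}{\Delta^2\varepsilon}.$$

Proof. Let $p_{\pi,\pi'}(s)$ be the probability that $s$ is the first state of an episode at which $\pi$ and $\pi'$ choose different actions. It is the same whichever of the two is executed. Let $\operatorname{dist}(\pi,\pi')=\sum_sp_{\pi,\pi'}(s)$.

A state-action trajectory consistent with both policies has the same probability under both. Any other trajectory has probability zero under at least one. So $\operatorname{dist}$ is the total variation distance between their trajectory laws, and it obeys the triangle inequality.

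Write $v_s(\pi)$ for the value of the plan $\pi[s]$. Given the past and $\pi_i=\pi'$, the mean of $Z_i(\pi)$ is
$$M(\pi,\pi')=\frac1H\sum_sp_{\pi,\pi'}(s)\,\big(v_s(\pi)-v_s(\pi')\big).$$
Given $s$, each plan is followed with probability $A^{-h}$. The conditional second moment of $Z_i(\pi)$ is therefore at most $2W\operatorname{dist}(\pi,\pi')$.

The function $M$ is antisymmetric. A first disagreement with $\pi^*$ occurs at a critical state. There, because the MDP is tie-free, the other policy's plan begins with a non-optimal action. Hence
$$M(\pi^*,\pi')\ge(\Delta/H)\operatorname{dist}(\pi^*,\pi').$$

Let $G_i=\mathbb E\operatorname{dist}(\pi^*,\pi_i)$. These facts and the triangle inequality give
$$\mathbb EZ_i(\pi^*)\ge\frac\Delta HG_i,\qquad\mathbb E\sum_\pi P_i(\pi)Z_i(\pi)=0,\qquad\mathbb E\sum_\pi P_i(\pi)Z_i(\pi)^2\le4WG_i.$$

Since $|Z_i|\le W$ and $\Delta\le H$, we have $|\eta Z_i|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\ln(1+y)\le y$,
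$$\ln|\Pi|\ge\ln\frac{P_{n+1}(\pi^*)}{P_1(\pi^*)}\ge\sum_{i=1}^n\Big(\eta Z_i(\pi^*)-\sum_\pi P_i(\pi)\big(\eta Z_i(\pi)+\eta^2Z_i(\pi)^2\big)\Big).$$
Taking expectations,
$$\ln|\Pi|\ge\Big(\frac{\eta\Delta}H-4\eta^2W\Big)\sum_iG_i=\frac{\Delta^2}{16H^2W}\sum_iG_i.$$

The output thus has expected distance at most $\varepsilon/6$ from $\pi^*$. By Markov's inequality its distance is at most $\varepsilon/2$ with probability at least $2/3$. A policy can err only in an episode in which it disagrees with $\pi^*$, so Lemma 2.4(a) completes the proof. □

The two lower bounds defeat this argument at different points. With ties, the first disagreement may be harmless, and the real mistake comes later, at a step the learner cannot locate. With $H\ge2$ and only a policy class, the first disagreement is a real mistake, but the learner does not know which continuations would expose it.

## 5. Conclusion

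We have determined when a policy class can take the place of the table in the reward horizon theory. Given a margin, $|CR|$ can be replaced by $\ln|\Pi|$ in tie-free MDPs with horizon one. The same holds at longer horizons, at a cost exponential in $H$, if the class also represents the lookahead plans. With only a policy class, a horizon of two already restores a nearly linear worst-case dependence on $|CR|$. Ties make learning exponentially hard even at horizon one. Representing good behavior on the critical region is enough for acting well, but it is not always enough for learning to do so.

Three gaps remain. The exponents in Corollary 3.6 meet only as $\Delta\to0$. The margin in Theorem 3.8 comes from a separation argument, and we give no explicit value for it. Our algorithms enumerate $\Pi$, so their guarantees concern episodes and not computation.
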